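# The Topological Width Wall: Pattern Counts See Exactly the Rational Homotopy Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order networks are often motivated by the shape of data: its cycles, its cavities, and the way they interact. Jiang et al. graded hypergraph neural networks by the generalized hypertree width of the patterns they count, and asked how much width the Hodge spectral gap requires. We show that width two determines every Hodge spectrum, in every arity, and that width one does not. We then identify the topology that the entire hierarchy can see. Fix two simply connected finite complexes and represent them by hypergraphs, correctly up to any prescribed dimension. Some finite width separates all representations of the first from all representations of the second *if and only if their rational homotopy types differ in that range*. When they differ, a width linear in the Betti numbers suffices, however large the hypergraphs are. When they agree, we construct representations that are indistinguishable at any given width. Rational cup products therefore lie inside the hierarchy, while torsion, Steenrod squares and the parity of an intersection form lie beyond every level.

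## 1 Introduction

A hypergraph has a shape. Filling each hyperedge with a simplex produces a space whose holes record how group interactions fit together. Simplicial and topological neural networks aim to learn from this space [5], and homology and Hodge spectra are natural targets for them.

Jiang et al. [1] measure the expressivity of hypergraph neural networks (HGNNs) by pattern counts. An architecture lies at level $r$ if its output is determined by the counts of patterns of generalized hypertree width at most $r$. They call the resulting limit the *Width Wall*. For the Hodge spectral gap, they conjecture that width two is necessary, and sufficient for 3-uniform hypergraphs of bounded degree. They leave open whether the width must grow with the accuracy or the arity.

The spectral gap is one instance of a larger question: *which topological features can any level of the hierarchy see?* Topological message passing cannot compute homology [12]. With enough variables, counting logic computes matrix ranks over $\mathbb Q$, but not over finite fields [3, 8]. These results concern individual linear invariants. They do not say which spaces can be told apart.

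We answer the question for simply connected spaces, up to any fixed dimension. The answer is Sullivan's rational homotopy type, the part of a space that remains when torsion is discarded. One form of our result reads as follows. Let $X$ and $Y$ be simply connected finite complexes of dimension at most $d$, where $d\ge2$, and let $k\ge d+2$.

> $X$ and $Y$ are rationally homotopy equivalent if and only if, for every $r$, there are $k$-uniform hypergraphs that agree on all pattern counts of width at most $r$ and have the homotopy types $X\vee\bigvee_t S^{d+1}$ and $Y\vee\bigvee_t S^{d+1}$ for some $t$.

For one direction, we mark a few hyperedges and use Hodge theory to carry differential forms from one hypergraph to the other. For the other, we build a space whose homotopy type is switched between $X$ and $Y$ by the solvability of linear systems that bounded-width counts cannot solve.

## 2 Pattern Counts and the Topological Framework

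**Notation and Background.** Hypergraphs are finite, nonempty, unweighted and $k$-uniform, with no isolated vertices. A homomorphism $F\to H$ is a vertex map that sends hyperedges onto hyperedges, and $\hom(F,H)$ is the number of such maps. We write $|H|$ for the simplicial complex of all subsets of hyperedges.

### 2.1 Levels of the Hierarchy

A pattern $F$ has *width* at most $r$ if it has a tree decomposition in which every bag is covered by at most $r$ hyperedges of $F$. This is generalized hypertree width.

**Definition 2.1 (Indistinguishability).** We write $H\equiv_r H'$ if $\hom(F,H)=\hom(F,H')$ for every pattern $F$ of width at most $r$.

On a fixed vertex set there are finitely many hypergraphs. By interpolation, a function of them is a polynomial in the width-$r$ densities of [1] exactly when it is constant on the classes of $\equiv_r$.

### 2.2 Hodge Spectra and Homotopy Types

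Let $\partial_j$ be the boundary maps of $|H|$. The Hodge Laplacian is $L_j=\partial_{j+1}\partial_{j+1}^{\top}+\partial_j^{\top}\partial_j$. Its nullity is the rational Betti number $b_j$. The *Hodge spectral gap* is the least positive eigenvalue of $L_1$.

The *$d$-type* of a connected space $X$ is the homotopy type of its Postnikov section $P_dX$, obtained by killing the homotopy groups above degree $d$. It determines the homotopy groups, homology groups, cup products and cohomology operations of $X$ in degrees at most $d$. For simply connected $X$, the *rational $d$-type* is the homotopy type of the rationalization of $P_dX$.

**Definition 2.2 (Model).** A hypergraph $H$ is a *$d$-model* of $X$ if $|H|$ and $X$ have the same $d$-type. Level $r$ *separates* $X$ from $Y$, for given $d$ and $k$, if $H\not\equiv_rH'$ for all $k$-uniform $d$-models $H$ of $X$ and $H'$ of $Y$.

## 3 The Hierarchy Sees Exactly the Rational Type

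### 3.1 The Hodge Threshold

We first settle the width threshold problem of [1].

**Theorem 3.1 (Hodge threshold).** *Let $k\ge3$. If $H\equiv_2H'$, then $L_j(H)$ and $L_j(H')$ have the same spectrum for every $j$. On the other hand, there are $c_k>0$ and pairs $H_t\equiv_1H_t'$ such that the Hodge spectral gap of $H_t$ is $c_k$, while that of $H'_t$ tends to $0$.*

The threshold is therefore exactly two. It does not depend on the arity, the degrees or the accuracy.

### 3.2 What Lies Inside the Wall

Let $A(H)$ be Sullivan's commutative differential graded algebra (cdga) of rational piecewise polynomial forms on $|H|$. Its cohomology ring is $H^*(|H|;\mathbb Q)$.

**Theorem 3.2 (Rational topology is visible).** *Let $|H|$ be connected, let $d\ge1$, and put $b=b_1+\dots+b_d$. Suppose that $H\equiv_rH'$ with $r=\max(2,b+1)$. Then there are cdga maps*
$$A(H)\longleftarrow W\longrightarrow A(H')$$
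*that are injective on cohomology in all degrees and bijective in degrees at most $d$. If both complexes are simply connected, they have the same rational $d$-type.*

For $d=k-1$ both maps are quasi-isomorphisms. The rational cohomology rings and Massey products then agree, with no assumption on fundamental groups.

### 3.3 What Lies Beyond It

**Theorem 3.3 (Nothing else is visible).** *Let $d\ge2$ and $k\ge d+2$. Let $X,Y$ be simply connected finite complexes with the same rational $d$-type. For every $r$ there are $k$-uniform $d$-models $H$ of $X$ and $H'$ of $Y$, of size polynomial in $r$, with $H\equiv_rH'$. If $X$ and $Y$ have dimension at most $d$, one can arrange that, for some $t$,*
$$|H|\simeq X\vee\textstyle\bigvee_tS^{d+1},\qquad |H'|\simeq Y\vee\bigvee_tS^{d+1}.$$

Theorems 3.2 and 3.3 together give the main result.

**Theorem 3.4 (Topological Width Wall).** *Let $X,Y$ be simply connected finite complexes, let $d\ge2$, and let $k\ge d+2$. The following are equivalent.*

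1. *Some level separates $X$ from $Y$.*
2. *Level $\max(2,\,1+b_2(X)+\dots+b_d(X))$ separates $X$ from $Y$.*
3. *$X$ and $Y$ have different rational $d$-types.*

The construction also shows that simple connectivity is itself beyond the wall.

**Corollary 3.5 (Fundamental groups).** *For every prime $p$, every $k\ge3$ and every $r$, there are $H\equiv_rH'$ with $\pi_1|H|=\mathbb Z/p$ and $\pi_1|H'|=1$.*

Neither the dependence on $b$ in Theorem 3.2 nor the extra spheres in Theorem 3.3 can be removed.

**Proposition 3.6 (Sharpness).**

*(a) For $d=3$ and $k=5$, there are simply connected $H\equiv_rH'$ with $b=O(r)$ and different rational $3$-types.*

*(b) If $H\equiv_2H'$ are rationally acyclic, they have the same value of $\prod_j|\tilde H_j(\,\cdot\,;\mathbb Z)|^{(-1)^j}$. In particular, they cannot have the homotopy types of a point and of $\Sigma\mathbb{RP}^2$.*

Theorems 3.1 and 3.2 and Proposition 3.6 are proved in Appendix A. Theorem 3.3 and Corollary 3.5 are proved in Appendix B.

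## 4 A Hidden Switch Between Homotopy Types

The construction behind Theorem 3.3 has three steps.

**Towers.** Up to dimension $d$, two rationally equivalent spaces are towers of fibrations over a common base $Z$. A simplex of such a tower consists of a simplex of $Z$ and some coordinates in finite fields.

**Switching.** We replace each coordinate by a low-degree function on the solution set of a linear system, using a simplicial resolution of that set. If the system has one solution, the tower is unchanged. If it has none, the tower collapses to $Z$. Turning the towers of $X$ on and those of $Y$ off gives $X$, and the opposite setting gives $Y$.

**Sparsification.** We keep only the simplices that involve boundedly many variables. This preserves the $d$-type, with a bound that does not depend on the size of the system. A bag of a pattern then meets only a few variables, and on these the two settings are isomorphic.

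## 5 Worked Instances

The table applies Theorem 3.4 with any $d\ge5$ and $k\ge d+2$. The first four pairs have equal integral homology.

| $X$ | $Y$ | They differ in | Separating level |
|---|---|---|---|
| $S^2\vee S^4$ | $\mathbb{CP}^2$ | a rational cup square | at most 2 |
| $S^2\times S^2$ | $\mathbb{CP}^2\,\#\,\mathbb{CP}^2$ | definiteness of the intersection form | at most 3 |
| $S^2\times S^2$ | $\mathbb{CP}^2\,\#\,\overline{\mathbb{CP}}{}^2$ | parity of the intersection form | none |
| $S^3\vee S^5$ | $\Sigma\mathbb{CP}^2$ | the Steenrod square $\mathrm{Sq}^2$ | none |
| point | $\Sigma\mathbb{RP}^2$ | torsion in $H_2$ | none |

In the first two rows the rational $3$-types already differ, so only $b_2$ and $b_3$ enter the bound. In the last three rows the spaces are rationally equivalent. An architecture confined to a fixed level gives the same output on some model of $X$ and some model of $Y$, whatever its depth, hidden dimension or training.

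## 6 Conclusion

Width two captures all Hodge spectra. Higher levels capture rational homotopy types, at a width controlled by the Betti numbers. For simply connected spaces in a fixed range of dimensions, the hierarchy captures nothing further. A network that must recognize any finer distinction on all inputs needs a mechanism outside it, such as elimination over finite fields or symmetry-breaking features.

**Limitations.** The negative results are worst-case, and the models are singular complexes. We make no negative claim about triangulations that are themselves manifolds. We do not classify the visible invariants when the fundamental group is nontrivial, or when the extra spheres are forbidden. Proposition 3.6(b) shows that the latter problem has a different answer.

## Appendix A: Proofs

### A.1 Transferring Functions Between Indistinguishable Hypergraphs

Let $\Omega_j(H)$ be the set of ordered $j$-faces, that is, tuples of $j+1$ distinct vertices of one hyperedge. Put $\Omega=\Omega_{k-1}$. A *coordinate map* $\rho:\Omega_j\to\Omega_i$ selects $i+1$ distinct coordinates in a given order. Its pullback $\rho^*$ is composition with $\rho$, and its pushforward $\rho_*$ sums over fibers. Let $\mathrm{pr}_j:\Omega\to\Omega_j$ select the first $j+1$ coordinates, and put $\mu_j=(\mathrm{pr}_j)_*1$, a positive function.

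**Lemma A.1 (Transfer).** *Let $H\equiv_rH'$ with $r\ge2$. There is a bijection $\Omega(H)^{r-1}\to\Omega(H')^{r-1}$ with the following property. For each matched pair $(\omega_i),(\omega'_i)$ there are unital $\mathbb Q$-algebras $V_j$ of functions on $\Omega_j(H)\sqcup\Omega_j(H')$ such that:*

- *(V1) the family $(V_j)$ is closed under pullback and pushforward along coordinate maps;*
- *(V2) every $f\in V_j$ has the same sum over $\Omega_j(H)$ as over $\Omega_j(H')$;*
- *(V3) $V_{k-1}$ contains the indicator of each set $\{\omega_i,\omega_i'\}$.*

*Proof.* A *labeled pattern* is a pattern with $r$ distinguished ordered hyperedges $e_1,\dots,e_r$, possibly overlapping or equal, and a width-$r$ decomposition whose root bag is $e_1\cup\dots\cup e_r$. It defines a function on $\Omega(H)^r\sqcup\Omega(H')^r$, which counts the homomorphisms with prescribed images of the $e_i$. Let $\mathcal A$ be the rational span of these functions. Every member of $\mathcal A$ has equal sums on the two sides, because $H\equiv_rH'$.

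The space $\mathcal A$ contains $1$ and the indicators of $\omega_i=\omega_r$. It is closed under products. Indeed, glue two labeled patterns along their labels and merge the root bags. All identifications take place in the root bag, so the width stays at most $r$. If two vertices of a hyperedge become identified, the product is zero.

Let $\rho,\rho'$ each select $t\ge0$ distinct coordinates. Then $\mathcal A$ is also closed under the operation
$$f\longmapsto\Big((\bar\omega,x)\mapsto\sum_{y:\ \rho'y=\rho x}f(\bar\omega,y)\Big).\tag{1}$$
To realize it, attach a hyperedge $e'_r$ with $\rho e'_r=\rho'e_r$ and with all other vertices new. Move the last label to $e'_r$, and add the new root bag $e_1\cup\dots\cup e_{r-1}\cup e'_r$.

A unital algebra of functions on a finite set consists of all functions that are constant on the classes of some partition. Apply this to the members of $\mathcal A$ that ignore the last argument. Since $|\Omega(H)|=|\Omega(H')|$, each class has equally many $(r-1)$-tuples on the two sides. Choose a bijection that preserves classes.

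For a matched pair, let $V$ consist of the functions $f(\bar\omega,\cdot)\sqcup f(\bar\omega',\cdot)$ with $f\in\mathcal A$. This algebra is closed under (1) and satisfies (V3). It satisfies (V2) by (1) with $t=0$.

Put $V_j=\{g:g\circ\mathrm{pr}_j\in V\}$. By (1) we have $\mu_j\in V_j$, and hence $1/\mu_j\in V_j$. Summing $g$ over a set of ordered faces is the same as summing $(g/\mu_j)\circ\mathrm{pr}_j$ over its preimage in $\Omega$. Pullbacks, pushforwards and total sums are therefore instances of (1). This gives (V1) and (V2). ∎

We view cochains as alternating functions on ordered faces. The coboundary is a signed sum of pullbacks, and the boundary is a pushforward. Hence $L_j$ preserves the alternating members of $V_j$.

Let $e_\sigma$ be the elementary cochain of an ordered face $\sigma$. If $\sigma=\mathrm{pr}_j\omega_i$ and $\sigma'=\mathrm{pr}_j\omega'_i$, then (V1) and (V3) show that $V_j$ contains $1_{\{\sigma,\sigma'\}}$ and $e_\sigma\sqcup e_{\sigma'}$.

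### A.2 Proof of Theorem 3.1

**Width two suffices.** For every $m\ge0$,
$$\operatorname{tr}L_j^m=\frac1{(j+1)!}\sum_{\omega\in\Omega}\frac{(L_j^me_\sigma)(\sigma)}{\mu_j(\sigma)},\qquad\sigma=\mathrm{pr}_j\omega.$$
Match $\omega$ with $\omega'$ by Lemma A.1 for $r=2$. The corresponding summands are equal, by (V2) applied to
$$1_{\{\sigma,\sigma'\}}\cdot\mu_j^{-1}\cdot L_j^m(e_\sigma\sqcup e_{\sigma'}).$$
So all power traces agree, and hence the spectra agree.

**Width one does not.** Let $N_\ell$ be a cycle of length $\ell\ge3$ in which each edge is enlarged by $k-2$ private vertices. Let $H_t$ consist of $t$ disjoint copies of $N_3$, and let $H'_t=N_{3t}$. Both are $t$-fold covers of $N_3$.

The complex of a connected width-one pattern consists of simplices glued along faces in a tree, so it is contractible. Each of its homomorphisms to $N_3$ therefore has exactly $t$ lifts to either cover. Counts multiply over components, so $H_t\equiv_1H'_t$.

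The gap of $H_t$ equals that of $N_3$. The positive spectrum of $L_1$ contains that of $L_0$. On the connected complex $N_\ell$, the test function $\cos(2\pi i/\ell)$ along the cycle shows that $L_0$ has a positive eigenvalue of size $O_k(\ell^{-2})$. ∎

### A.3 Proof of Theorem 3.2

By the trace argument of Appendix A.2, the two hypergraphs have the same Hodge spectra and Betti numbers. The orthogonal projection onto $\ker L_j$ is a rational polynomial $q_j(L_j)$, with the same $q_j$ on both sides.

For $1\le j\le d$, choose $b_j$ ordered $j$-faces $\sigma$ of $H$ whose cochains $q_j(L_j)e_\sigma$ form a basis of $\ker L_j$. Extend these $b$ faces to ordered hyperedges, and apply Lemma A.1 to the resulting tuple. If $b=0$, use any one hyperedge.

**The common algebra.** Let $\mathcal P_j$ be the cdga of rational polynomial forms on the standard $j$-simplex. An element of $A(H)$ is a family $\alpha_j\in\mathbb Q^{\Omega_j(H)}\otimes\mathcal P_j$ such that
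$$(\rho^*\otimes1)\alpha_i=(1\otimes\iota_\rho^*)\alpha_j\tag{2}$$
for every coordinate map $\rho:\Omega_j\to\Omega_i$. Here $\iota_\rho:\Delta^i\to\Delta^j$ is the corresponding inclusion.

Let $W$ consist of the families $\alpha_j\in V_j\otimes\mathcal P_j$ that satisfy (2) on both hypergraphs. It is a cdga, since each $V_j$ is an algebra. Restriction gives the two maps in the theorem.

**Injectivity.** By (V2) applied to $f^2$, restricting $V_j$ to $\Omega_j(H)$ is injective. Let $E_j$ be the orthogonal projection of $\mathbb Q^{\Omega_j(H)}$ onto the image. These images are preserved by $\rho^*$ and by its adjoint $\rho_*$, so $E_j\rho^*=\rho^*E_i$.

The maps $E_j\otimes1$ thus preserve (2), and they commute with the differential. A projected family has a unique extension with coefficients in the $V_j$. This extension satisfies (2) on $H'$ as well, because restriction is injective. We obtain a cochain map $A(H)\to W$ that is a left inverse of restriction. Hence $W\to A(H)$ is injective on cohomology. The same argument applies to $H'$.

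**Surjectivity.** For each chosen face, $q_j(L_j)(e_\sigma\sqcup e_{\sigma'})$ is a cocycle in $V_j$. Whitney's elementary forms give a cochain map from simplicial cochains to polynomial forms that is an isomorphism on cohomology [18]. The coefficients of the form assigned to a cochain are linear combinations of pullbacks of that cochain. Our cocycles therefore give closed elements of $W$, whose restrictions span $H^j(|H|;\mathbb Q)$.

Constants account for degree $0$. So $W\to A(H)$ is bijective on cohomology in degrees at most $d$. The same holds for $H'$, by injectivity and equality of Betti numbers.

**Rational types.** We use the following part of Sullivan's theory [13, 18]. A cdga with $H^0=\mathbb Q$ has a *$d$-minimal model*, unique up to isomorphism. This is a minimal algebra generated in degrees at most $d$, with a map to the cdga that is bijective on cohomology up to degree $d$ and injective in degree $d+1$. For a simply connected finite complex, the $d$-minimal model of its polynomial forms determines its rational $d$-type.

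By what we have shown, a $d$-minimal model of $W$ is one of both $A(H)$ and $A(H')$. ∎

### A.4 Proof of Proposition 3.6

**(a)** For a graph $\Gamma$, let $X_\Gamma\subseteq(S^2)^{V(\Gamma)}$ be the union of the coordinate spheres $S^2_v$ and the products $S_u^2\times S^2_v$ over edges $uv$. It is simply connected, with $b_2=|V(\Gamma)|$ and $b_3=0$.

The map $H^4(P_3X_\Gamma;\mathbb Q)\to H^4(X_\Gamma;\mathbb Q)$ is injective. So the rational $3$-type determines the set of classes in $H^2$ whose square is zero. This set is the union of the coordinate subspaces of the independent sets of $\Gamma$. Its maximal subspaces correspond to the maximal independent sets. By inclusion–exclusion, the dimensions of their intersections determine this set system, and hence $\Gamma$, up to isomorphism.

Take $S^2$ to be the boundary of a tetrahedron, based at a vertex. Subdivide the product cells barycentrically, and enlarge each simplex to five vertices by adding private vertices. The resulting hypergraph is given by a fixed first-order interpretation in $\Gamma$.

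For every $s$, there are non-isomorphic graphs on $O(s)$ vertices that agree in $s$-variable counting logic [6]. Their hypergraphs agree in counting logic with $\Omega(s)$ variables. They therefore have equal counts for all patterns that have a tree decomposition with bags of at most that size [9]. This gives $r=\Omega(s)$.

**(b)** Let $\partial_0$ now be the augmentation, and let $\det{}'$ denote the product of the positive eigenvalues. For a rationally acyclic complex, the classical formula for Reidemeister torsion [7] is
$$\prod_j|\tilde H_j|^{2(-1)^j}=\prod_{j\ge0}\det{}'(\partial_j^\top\partial_j)^{(-1)^{j+1}}.$$
The Hodge spectra determine the right side, so Theorem 3.1 applies. ∎

## Appendix B: Separation Constructions

### B.1 Rationally Equivalent Spaces as Towers

We recall the simplicial model of a principal fibration [16]. Let $B$ be a simplicial set, $U$ a finite abelian group, $m\ge1$, and $c\in Z^{m+1}(B;U)$ a normalized cocycle. Define a simplicial set whose $q$-simplices are the pairs
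$$(\sigma,a),\qquad\sigma\in B_q,\quad a\in C^m(\Delta^q;U),\quad\delta a=\sigma^*c.\tag{3}$$
It is a principal bundle over $B$ for the connected simplicial group $K(U,m)$, where $K(U,m)_q=Z^m(\Delta^q;U)$. It models the homotopy fiber of $c$.

A *$p$-tower* over $Z$ is a finite iteration of (3) with $U=\mathbb F_p$, starting from $Z$. A *prime tower* is a $p$-tower for some prime $p$.

**Lemma B.1.** *Let $X,Y$ be as in Theorem 3.3. There is a simply connected finite simplicial complex $Z$ such that each of $X$ and $Y$ has the $d$-type of a fiber product over $Z$ of finitely many prime towers.*

*Proof.* Let $Q$ be the common rationalization of $P_dX$ and $P_dY$, and start with the map $X\vee Y\to Q$. For $i=2,\dots,d$ in turn, attach $(i+1)$-cells to kill its kernel on $\pi_i$, and extend the map. Finitely many cells suffice, since by Serre's theorem a simply connected finite complex has finitely generated homotopy groups. Let $Z$ be a finite simplicial complex of the resulting homotopy type.

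For $i\le d$, the map $\pi_iZ\to\pi_iQ$ is injective and the composite $\pi_iX\to\pi_iQ$ is a rationalization. So $\pi_iX\to\pi_iZ$ has finite kernel and cokernel. The fiber of $P_dX\to P_dZ$ is therefore connected, and its homotopy groups are finite and vanish above degree $d$.

A map of connected CW complexes with simply connected source has a Moore–Postnikov tower of principal fibrations [15, Theorem 4.71]. Refine this tower by composition series, so that each fiber is some $K(\mathbb F_p,m)$ with $m\ge1$. Pull it back along $Z\to P_dZ$. This map has $d$-connected fiber, so the top of the new tower has the $d$-type of $X$.

We separate the primes by induction on the stages. Suppose that a stage is a fiber product of towers $T_p$, one for each prime, and that the next cocycle has coefficients in $\mathbb F_p$. The projection to $T_p$ is a composite of bundles with $\mathbb F_p$-acyclic fibers. The cohomology class therefore comes from $T_p$, and the next stage can be added to that tower. The same argument applies to $Y$. ∎

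### B.2 A Linear System That Is Only Locally Solvable

**Lemma B.2.** *For every prime $p$ and every $s\ge1$, there are $N=O(s)$, an injective matrix $M\in\mathbb F_p^{2N\times N}$ with between one and nine nonzero entries per row, and a vector $z\notin\operatorname{im}M$, with the following property. There are nonempty sets $\mathcal U(D)\subseteq\mathbb F_p^D$, for $D\subseteq[N]$ with $|D|\le s$, such that:*

1. *every $u\in\mathcal U(D)$ satisfies the equations of $Mx=z$ whose rows are supported in $D$;*
2. *restriction maps $\mathcal U(D)$ onto $\mathcal U(D')$ whenever $D'\subseteq D$.*

*Proof.* Let each of $2N$ rows choose eight columns independently at random. The probability that some $t$ rows meet fewer than $6t$ columns is at most
$$\binom{2N}{t}\binom{8t}{2t}\Big(\frac{8t}N\Big)^{2t}\le\Big(\frac{Ct}{N}\Big)^t$$
for an absolute constant $C$. So for an absolute $\alpha>0$, some outcome has no such set with $1\le t\le\alpha N$. Any $t\le\alpha N$ rows then have at least $4t$ columns that meet exactly one of them.

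Take the $0/1$ incidence matrix. Add $0$ or $1$ to each diagonal entry of its top square block, choosing in turn so that each leading minor is nonzero. The resulting matrix $M$ is injective, and each row has changed in at most one entry. Writing $|\cdot|$ for the number of nonzero entries, we get
$$|\lambda M|\ge|\lambda|\quad\text{whenever }|\lambda|\le\alpha N.\tag{4}$$

Take $N=\lceil2s/\alpha\rceil$ and any $z\notin\operatorname{im}M$. Put
$$\Lambda(D)=\{\lambda:|\lambda|\le s,\ \operatorname{supp}(\lambda M)\subseteq D\}.$$
By (4), this set is a subspace and $\lambda\mapsto\lambda M$ is injective on it. Let $\mathcal U(D)$ consist of the linear functionals on $\mathbb F_p^D$, viewed as vectors, that extend $\lambda M\mapsto\lambda z$ from $\Lambda(D)M$.

Property 1 is the case of unit vectors $\lambda$. Property 2 follows from the identity $\Lambda(D)M\cap\mathbb F_p^{D'}=\Lambda(D')M$, since functionals that agree on the intersection of two subspaces have a common extension. ∎

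### B.3 The Switch Ring

Fix $\beta\in\{0,z\}$. We call $\beta=0$ *on* and $\beta=z$ *off*. Let $R_j$ be the ring of all functions
$$f(x,y_1,\dots,y_j)\in\mathbb F_p,\qquad x\in\mathbb F_p^N,\quad y_i\in\mathbb F_p^{2N}.$$
These rings form a simplicial ring $R$. The face $d_0$ substitutes $y_1=Mx-\beta$, the face $d_i$ for $0<i<j$ substitutes $y_{i+1}=y_i$, and $d_j$ substitutes $y_j=0$. The degeneracies insert an unused argument.

All these substitutions are affine. The functions of polynomial degree at most $w$ therefore form a simplicial subspace $R^{\le w}$.

**Lemma B.3.** *Let $w\ge(p-1)(d+4)$ and $i\le d+3$. When the switch is on, the inclusion of the constants $\mathbb F_p\to R^{\le w}$ is an isomorphism on $\pi_i$. When it is off, $\pi_iR^{\le w}=0$.*

*Proof.* Let $S$ be the ring of functions on $\mathbb F_p^{2N}$. Then $R$ is the bar construction that computes $\operatorname{Tor}^S(R_0,\mathbb F_p)$. The ring $S$ is a product of fields. So $\pi_iR=0$ for $i>0$, and $\pi_0R$ is the ring of functions on $\{x:Mx=\beta\}$. This set is a point when the switch is on, and is empty when it is off. It remains to show that $\pi_i(R/R^{\le w})=0$ for $i\le d+4$.

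Put $U=R^{\le1}/\mathbb F_p$. The quotient $R^{\le v}/R^{\le v-1}$ is $\Theta^v(U)$, the degree-$v$ part of the truncated symmetric algebra $\Theta(U)=\operatorname{Sym}(U)/(u^p:u\in U)$.

The normalized complex of $U$ is $M^\top:\mathbb F_p^{2N}\to\mathbb F_p^N$, in degrees $1$ and $0$. This map is surjective. So $U$ is simplicially homotopy equivalent to a direct sum of copies of $K(\mathbb F_p,1)$. A functor applied levelwise preserves such equivalences, and $\Theta$ turns direct sums into tensor products.

Since $K(\mathbb F_p,1)_j$ has dimension $j$, the space $\Theta^v(K(\mathbb F_p,1))$ vanishes in simplicial degrees below $v/(p-1)$. The Künneth formula gives $\pi_i\Theta^v(U)=0$ for $i<v/(p-1)$. Applying this to all $v>w$ completes the proof. ∎

### B.4 Towers with a Switch

Let $T$ be a $p$-tower over $Z$, with cocycles $c_l$ of degrees $m_l+1$. A $q$-simplex of $T$ is a tuple $(\sigma,a_1,a_2,\dots)$.

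Given increasing integers $w_l$, define $T(R_j)$ as follows. Its $q$-simplices are the tuples $(\sigma,a_1,a_2,\dots)$, with $\sigma\in Z_q$ and $a_l\in C^{m_l}(\Delta^q;R_j^{\le w_l})$, whose value at every point $(x,y_1,\dots,y_j)$ is a simplex of $T$.

We take $w_1=(p-1)(d+4)$ and choose the other bounds in turn. For fixed $\sigma$, the cocycle $c_l$ is a function of a bounded number $\nu_l$ of $\mathbb F_p$-coordinates of $a_1,\dots,a_{l-1}$. It is thus a polynomial in them of degree at most $(p-1)\nu_l$. Choose $w_l\ge(p-1)\nu_lw_{l-1}$.

Pointwise evaluation of $c_l$ is then a cocycle with values in $R_j^{\le w_l}$. So $T(R_j)$ is a tower of bundles of the form (3), with groups $K(R_j^{\le w_l},m_l)$. **The bounds $w_l$ depend on neither $j$ nor $N$.**

As $j$ varies, the sets $T(R_j)$ form a bisimplicial set. Its diagonal is a tower of principal bundles over $Z$ with groups $K(\mathbb F_p,m_l)\otimes R^{\le w_l}$, whose homotopy groups are $\pi_{*-m_l}R^{\le w_l}$. Lemma B.3 and the long exact sequences of these bundles give two conclusions.

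- When the switch is on, the map $T\to\operatorname{diag}T(R)$ is $(d+3)$-connected.
- When the switch is off, the map $\operatorname{diag}T(R)\to Z$ is $(d+3)$-connected.

The same comparison applies to one factor of a fiber product of towers over $Z$.

Now let $\tilde X$ and $\tilde Y$ be the fiber products from Lemma B.1. Give each of their towers its own linear system, on its own set of variables. Let $G_j$ be the fiber product over $Z$ of all the $T(R_j)$, with the switches of $\tilde X$ on and those of $\tilde Y$ off. Define $G'_j$ with the opposite settings. Then
$$\operatorname{diag}G\text{ has the }d\text{-type of }\tilde X,\qquad\operatorname{diag}G'\text{ has the }d\text{-type of }\tilde Y.\tag{5}$$

### B.5 Sparsification

Let $I$ be the set of all variables of all the systems. For $D\subseteq I$, let $R_j(D)$ consist of the functions that depend only on

- the coordinates $x_v$ with $v\in D$, and
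- the coordinates of $y_1,\dots,y_j$ whose rows are supported in $D$.

These form a simplicial subring of each switch ring. Restricting the values of all cochains to these subrings gives a bisimplicial subset $G(D)\subseteq G$.

Each $G_j(D)$ is again a tower of principal bundles over $Z$ with connected groups, and $G(D)\cap G(D')=G(D\cap D')$. The *support* of a simplex is the least $D$ for which it lies in $G(D)$.

Let $\ell$ be the total number of stages in the towers, and put
$$\kappa=9\max_l w_l,\qquad h=\kappa\max(d+2,\ell+1),\qquad G^{(h)}=\bigcup_{|D|\le h}G(D).$$
The maximum runs over the stages of all towers. If there are no stages, then $G=G'=Z$ and we put $\kappa=1$. The constant $h$ does not depend on $N$.

**Lemma B.4.** *The pair $(\operatorname{diag}G,\operatorname{diag}G^{(h)})$ has zero integral homology in degrees at most $d+2$. The space $\operatorname{diag}G^{(h)}$ is connected and has nilpotent fundamental group.*

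*Proof.* **Decomposition by support.** Fix $j$. For $v\in I$, let $\varepsilon_v$ substitute $0$ for $x_v$ and for all $y$-coordinates whose rows involve $v$. These substitutions induce commuting idempotent self-maps of the tower $G_j$. The simplices fixed by all $\varepsilon_v$ with $v\notin D$ form $G_j(D)$.

The integral chain complex of $G_j$ therefore splits as $\bigoplus_{J\subseteq I}C_J$, where $\varepsilon_v$ acts on $C_J$ as $0$ for $v\in J$ and as $1$ otherwise. We call $J$ the *weight*. The chains of $G_j(D)$ are $\bigoplus_{J\subseteq D}C_J$, so the chains of $G_j^{(h)}$ are $\bigoplus_{|J|\le h}C_J$.

**Homology has small weight.** We claim that, over any field, every weight $J$ occurring in $H_i(G_j)$ satisfies $|J|\le\kappa i$.

First consider a fiber $K(R_j^{\le w},m)$. It is a product of copies of $K(\mathbb F_p,m)$, one for each monomial of degree at most $w$ with exponents below $p$. Each such monomial is killed by at most $9w\le\kappa$ of the $\varepsilon_v$ and is fixed by the others. By the Künneth formula, $H_i$ is spanned by products with at most $i$ factors of positive degree. So the bound holds for the fiber.

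On $Z$ the only weight is $\varnothing$. At each stage the structure group is connected, so the Serre spectral sequence has $E^2=H_*(\text{base})\otimes H_*(\text{fiber})$. The sequence is natural for the $\varepsilon_v$. A tensor product of classes of weights $J$ and $J'$ has weight $J\cup J'$, and subquotients and extensions introduce no new weights. The claim follows by induction on the stages.

Each $C_J$ is free and finitely generated in every degree. The claim therefore gives $H_i(C_J)=0$ over $\mathbb Z$ whenever $|J|>\kappa i$. Hence $H_i(G_j,G_j^{(h)})=0$ for all $i\le d+2$ and all $j$. The homology of a diagonal is that of the total double complex [10], which proves the first assertion.

**The fundamental group.** All the $G_j(D)$ are connected and contain $G_j(\varnothing)$. So every $G_j^{(h)}$ is connected. It follows that $\operatorname{diag}G^{(h)}$ is connected and that its fundamental group is a quotient of $\pi_1G_0^{(h)}$. By van Kampen's theorem, the latter group is generated by the images of the groups $\pi_1G_0(D)$ with $|D|\le h$.

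Each $\pi_1G_0(D)$ arises from $\pi_1Z=1$ by $\ell$ central extensions, so it is nilpotent of class at most $\ell$. By the claim for $i=1$, its abelianization is generated by the images of the $\pi_1G_0(J)$ with $J\subseteq D$ and $|J|\le\kappa$. In a nilpotent group, a set that generates the abelianization generates the group.

Thus $\pi_1G_0^{(h)}$ is generated by loops that each lie in some $G_0(J)$ with $|J|\le\kappa$. Any $\ell+1$ of these loops lie in a single $G_0(D)$ with $|D|\le h$, where their iterated commutator vanishes. So the group is nilpotent. ∎

By (5), $\operatorname{diag}G$ is simply connected. Lemma B.4 then shows that $\pi_1\operatorname{diag}G^{(h)}$ is nilpotent with zero abelianization, so it is trivial. By the relative Hurewicz theorem, $\operatorname{diag}G^{(h)}$ has the $d$-type of $X$. In the same way, $\operatorname{diag}G'^{(h)}$ has the $d$-type of $Y$.

### B.6 Proof of Theorem 3.3

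We may assume that $r\ge2$. Since $h$ is independent of $N$, we can use the systems of Lemma B.2 with $s=krh$.

**The hypergraphs.** Forget the degeneracies of $\operatorname{diag}G^{(h)}$, which does not change its homotopy type. Take the $(d+1)$-skeleton and subdivide it barycentrically twice. The result is a finite simplicial complex $K$ with the $d$-type of $X$.

Enlarge every simplex of $K$ to a hyperedge of size $k$ by adding private vertices. The resulting hypergraph $H$ collapses to $K$, so it is a $d$-model of $X$. Build $H'$ from $G'^{(h)}$ in the same way.

By (4), at most $h$ rows are supported in any set of $h$ variables. Each of the $O(N^h)$ sets $D$ with $|D|\le h$ therefore contributes $O(1)$ simplices. So $H$ and $H'$ have size $O(r^h)$.

**Local isomorphisms.** Give each simplex of $K$, and its private vertices, the support of the original open cell that contains it. Every vertex of $H$ then has a support of size at most $h$. Every hyperedge has the same support as one of its vertices. So the part of $H$ built from $G^{(h)}\cap G(D)$ is the subhypergraph $H(D)$ induced by the vertices with support inside $D$.

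For $|D|\le s$, let $\mathcal U(D)$ be the product of the sets from Lemma B.2 over all the systems. For $u\in\mathcal U(D)$, consider the substitution
$$f(x,y)\longmapsto f(x-u,y)$$
on $R(D)$. It preserves degrees. Since $M(x-u)=Mx-z$ on the rows supported in $D$, it is an isomorphism of simplicial rings from the on setting to the off setting.

Use this substitution for the towers of $\tilde X$, and its inverse for those of $\tilde Y$. We obtain an isomorphism $G(D)\to G'(D)$, whose restriction to $G(D')$ for $D'\subseteq D$ is the isomorphism given by $u|_{D'}$. These maps preserve supports. They induce isomorphisms
$$\theta_u:H(D)\to H'(D)$$
that are compatible with restriction.

**Equality of counts.** Let $F$ have width at most $r$, and fix a rooted tree decomposition whose bags $B_t$ have at most $kr$ vertices. Prescribe a support $D_v$, with $|D_v|\le h$, for the image of each vertex $v$ of $F$. Put $D_t=\bigcup_{v\in B_t}D_v$, so that $|D_t|\le s$.

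Choose $u_t\in\mathcal U(D_t)$ from the root downward. For a child $t'$ of $t$, require that $u_{t'}$ agree with $u_t$ on $\bigcup_{v\in B_t\cap B_{t'}}D_v$. This is possible by property 2 of Lemma B.2. The bags containing $v$ form a subtree, so they all give the same restriction to $D_v$.

For a homomorphism $\varphi:F\to H$ with the prescribed supports, put
$$\varphi'(v)=\theta_{u_t}(\varphi(v))\qquad\text{for any }t\text{ with }v\in B_t.$$
This is well defined. Every hyperedge of $F$ lies in a bag, so $\varphi'$ is a homomorphism to $H'$ with the same supports. The maps $\theta_{u_t}^{-1}$ invert the correspondence. Summing over all prescriptions gives $\hom(F,H)=\hom(F,H')$. Hence $H\equiv_rH'$.

**The wedge form.** Suppose that $\dim X\le d$. The map $K\to P_dK\simeq P_dX$ is $(d+1)$-connected, so $X\to P_dX$ lifts to a map $X\to K$. This lift is bijective on homotopy and homology groups up to degree $d$. Regarding it as an inclusion, we get
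$$\pi_{d+1}(K,X)\cong H_{d+1}(K,X)\cong H_{d+1}(K).$$
This group is free, because $\dim K\le d+1$. The group $\pi_{d+1}K$ maps onto it, because $\pi_dX\to\pi_dK$ is injective.

Lifting a basis gives a homology equivalence $X\vee\bigvee_tS^{d+1}\to K$ with $t=b_{d+1}(K)$. It is a homotopy equivalence by Whitehead's theorem. The same argument applies to $Y$, and the two values of $t$ agree by Theorem 3.1. ∎

### B.7 Proof of Corollary 3.5

Run the construction of Appendices B.4–B.6 with $d=1$, with $Z=\tilde Y$ a point, and with $\tilde X=K(\mathbb F_p,1)$. Lemma B.4 and the equality of counts do not use simple connectivity of $\tilde X$. We obtain $H\equiv_rH'$ whose fundamental groups are nilpotent, with abelianizations $\mathbb Z/p$ and $0$. A nilpotent group with cyclic abelianization is cyclic. ∎

## Appendix C: Related Work

**Pattern counts.** The width hierarchy for HGNNs and the Hodge threshold problem are due to Jiang et al. [1]. Scheidt and Schweikardt [17] characterized counts of bounded generalized hypertree width by a guarded counting logic, and Aivasiliotis et al. [2] relate them to a relational Weisfeiler–Leman algorithm. Lemma A.1 is a version of the standard labeled-pattern argument behind such correspondences.

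**Topology and linear algebra.** Eitan et al. [12] used coverings to show that topological message passing misses homology and orientability. Our width-one example uses the same idea. Rational ranks and characteristic polynomials are definable in fixed-point logic with counting [8], so some constant width was to be expected for Hodge spectra. Theorem 3.1 gives the exact value.

The difficulty of linear algebra over finite fields for counting logic goes back to [3, 6, 8]. Those results suggest that torsion should be hard to detect, but they give no control over homotopy types. Theorem 3.3 prescribes both $d$-types in advance, subject only to the condition that Theorem 3.2 shows to be necessary.

**Tools.** Rigid linear systems that look locally symmetric are the multipedes of Gurevich and Shelah [14], and the expansion argument in Lemma B.2 follows Ben-Sasson and Wigderson [4]. Evaluating a homotopy type on a ring is inspired by Toën's affine stacks [19]. Lemma B.3 is a connectivity estimate in the style of Dold and Puppe [10]. The decomposition by support in Lemma B.4 is that of Eilenberg–Mac Lane cross effects [11].
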